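\documentclass[a4paper,onecolumn,number,preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A Cost Identity for $L_1$ Minimum Energy\\
Estimation of Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the finite-horizon theorem of Gurpegui Ram\'on on
$L_1$ minimum energy estimation of positive linear systems. One application of
the product rule yields an identity for the cost of every trajectory consistent
with the measurements. The Luenberger observer is such a trajectory, and the
cost formula follows by subtraction, with no Hamilton--Jacobi--Bellman equation.
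The formula is always a lower bound. It is the optimal cost, attained by the
proposed disturbance feedback, exactly when that feedback respects the
constraints of the problem. This condition is not stated in the original
theorem, and a scalar example shows that the theorem is false without it. Under
the original Metzler and cost-weight assumptions, a Picard iteration gives
nonnegativity of the costate and characterizes its convergence as the horizon
grows.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Many disturbance signals can explain the same record of noisy measurements.
Minimum energy estimation, which goes back to Mortensen~\cite{Mortensen},
selects the cheapest one and reads off the state that it produces. For linear
dynamics and a quadratic cost the result is the Kalman filter, and Willems has
given a self-contained deterministic derivation of this fact~\cite{Willems}.

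For positive systems, linear costs also lead to explicit solutions. This was
shown for discrete-time regulation by Rantzer~\cite{Rantzer} and developed
in~\cite{LiRantzer}, with extensions to cones~\cite{PatesRantzer} and to
continuous time~\cite{TAC}. Gurpegui Ram\'on~\cite{G} recently formulated the
corresponding estimation problem. The main result there, \cite[Thm.~1]{G},
expresses the optimal cost through a backward differential equation and a
Luenberger observer with a switching gain. Its proof, the only one we know of,
inserts an affine candidate into the Hamilton--Jacobi--Bellman (HJB) equation,
matches coefficients and boundary values, and closes with a verification
argument. Nonnegativity of the costate is obtained separately from the theory of
monotone systems.

Our proof rests on the observation that the term $c(-T)$ in the cost formula
of~\cite{G} is simply the cost of the observer, viewed as a trajectory of the
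plant. It is therefore enough to compare the costs of two trajectories, and
differentiating the product of costate and state does this. The device of
subtracting a total derivative from the cost is classical. It underlies the
sufficient conditions of Krotov~\cite{Krotov} and
Mangasarian~\cite{Mangasarian}, completion of squares in
filtering~\cite{Willems}, and the verification step of~\cite{G} itself. The
closest arguments in spirit are those of Bamieh~\cite{Bamieh} and
Briat~\cite{Briat}, who solve problems with linear costs on matrix cones by weak
duality and by cost identities. We claim no novelty for the device, only for the
way it shortens this proof.

The paper makes three contributions.
\begin{enumerate}[C1]
\item We prove the finite-horizon theorem from a single identity, for all data
for which the proposed feedback generates an admissible trajectory. For
arbitrary data the cost formula remains a lower bound
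(Section~\ref{sec:finite}).
\item We derive the infinite-horizon theorem \cite[Thm.~3]{G} from the same
elementary lemma that gives nonnegativity of the costate. For convergence of the
gain, ties in the signum are broken in a fixed way
(Section~\ref{sec:infinite}).
\item We show that the admissibility condition in C1, which~\cite{G} uses
without stating, cannot be removed. There is a feasible problem satisfying all
hypotheses of \cite[Thm.~1]{G} whose optimal cost is $1$, while the formula
gives $0$ (Section~\ref{sec:example}).
\end{enumerate}
No result of~\cite{G} is used in the proofs.

\subsection{Notation}
Inequalities and absolute values of vectors and matrices are taken entry by
entry, and $\mathbb R_+=[0,\infty)$. A square matrix $M$ is Metzler if
$M+hI\geq0$ for some $h\in\mathbb R$. In that case
$e^{Ms}=e^{-hs}e^{(M+hI)s}\geq0$ for $s\geq0$. The signum acts entrywise and is
set-valued at the origin, $\sign(0)=[-1,1]$. Relations between signals are
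understood almost everywhere, and time arguments are often omitted.

\section{Problem Set Up}
Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times l}$,
$C\in\mathbb R^{m\times n}$, $H\in\mathbb R^{n\times m}$, $\psi\in\mathbb R^n$
and $\theta\in\mathbb R^m$. Fix a horizon $T>0$, and an integrable input $u$ and
output $y$ on $[-T,0]$. A \emph{trajectory} is a triple $(x,w,v)$, with $x$
absolutely continuous and $w,v$ integrable, such that
\begin{align}\label{dyn}
\dot x=Ax+Bu+w,\qquad y=Cx+v.
\end{align}
It is \emph{admissible} if, in addition,
\begin{align}\label{adm}
x\geq0,\qquad |w|\leq Hv,\qquad 0\leq v\leq Cx.
\end{align}
Every trajectory, admissible or not, has a cost
\begin{align*}
J(w,v)=\int_{-T}^0\big(\psi^\top w+\theta^\top v\big)\,dt.
\end{align*}

\begin{ass}\label{ass}
The matrices $C$ and $H$ are nonnegative, $A-HC$ is Metzler, and
$\theta\geq H^\top|\psi|$.
\end{ass}

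\begin{prob}[$L_1$-MEE Problem~\cite{G}]\label{prob}
Given $x_0\in\mathbb R^n_+$, minimize $J(w,v)$ over the admissible trajectories
with $x(-T)=x_0$.
\end{prob}

Let $L:[-T,0]\to\mathbb R^{n\times m}$ be bounded and measurable. Under the
feedback $w=Lv$, the system~\eqref{dyn} becomes the linear equation
$\dot x=Ax+Bu+L(y-Cx)$, so the feedback generates exactly one trajectory from
each initial state. We call the feedback \emph{optimal} if its trajectory from
$x_0$ solves Problem~\ref{prob}. An \emph{$L_1$-minimum energy estimator} is the
state generated by an optimal feedback from an initial estimate
$\chi\in\mathbb R^n$. This is the sense in which the term is used in
\cite[Thm.~1]{G}. For $\chi=x_0$ the estimator is the minimizing state itself.

\begin{rem}
In~\cite{G} it is also assumed that $H$ has no zero column and that
$\chi\leq x_0$. The theorems below need neither.
\end{rem}

\section{Main Results}
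Both theorems involve the globally Lipschitz vector field
\begin{align*}
f(z)=A^\top z+C^\top\big(\theta-H^\top|\psi-z|\big),\qquad z\in\mathbb R^n.
\end{align*}

\subsection{Finite Horizon}\label{sec:finite}
\begin{thm}\label{thm:finite}
Under Assumption~\ref{ass}, the equation
\begin{align}\label{ode}
-\dot q=f(q),\qquad q(0)=0
\end{align}
has a unique solution on $[-T,0]$, and $q\geq0$. Take any $\chi\in\mathbb R^n$
and any measurable gain
\begin{align}\label{gain}
L(t)\in-\diag\big(\sign(\psi-q(t))\big)H.
\end{align}
Define $\bar x$, $c$ and $V$ by
\begin{align}
\dot{\bar x}&=A\bar x+Bu+L(y-C\bar x), & \bar x(-T)&=\chi,\label{obs}\\
-\dot c&=(\theta^\top+\psi^\top L)(y-C\bar x), & c(0)&=0,\label{c}\\
V&=q(-T)^\top(\chi-x_0)+c(-T).\label{V}
\end{align}
Then the following hold.
\begin{enumerate}[(i)]
\item Every admissible trajectory from $x_0$ has cost at least $V$.
\item The trajectory $(x^*,w^*,v^*)$ generated from $x_0$ by the feedback
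$w=Lv$ has cost exactly $V$.
\item The trajectory $(x^*,w^*,v^*)$ solves Problem~\ref{prob} if and only if it
is admissible. In that case the optimal cost is $V$, it is attained by
$w^*=Lv^*$, and $\bar x$ is an $L_1$-minimum energy estimator.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:adm}
The conclusion in (iii) is that of \cite[Thm.~1]{G}, where it is asserted with
no condition of admissibility. A minimizer must be admissible, so
Theorem~\ref{thm:finite} covers every instance in which that assertion is true.
The condition holds automatically in the situation analyzed in
\cite[Rem.~3]{G}, where $y$ is the output of an admissible plant trajectory from
$x_0$ driven by $w=Lv$. By uniqueness, that trajectory is $(x^*,w^*,v^*)$. For
other data the condition can fail, see Section~\ref{sec:example}.
\end{rem}

Nonnegativity of $q$ comes from a standard invariance property
(cf.~\cite[Ch.~3]{Smith}), whose proof we include.

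\begin{lem}\label{lem}
Let $M$ be Metzler. Let $F:[0,S]\times\mathbb R^n\to\mathbb R^n$ be measurable
in $s$ and Lipschitz in $z$ uniformly in $s$, with $F(\cdot,0)$ integrable and
$F(s,z)\geq Mz$ for all $z\geq0$. Then, for $a\geq0$, the equation
$\dot z=F(s,z)$, $z(0)=a$ has a unique solution, and it is nonnegative.
\end{lem}

\begin{proof}
The solutions are the fixed points in $C([0,S];\mathbb R^n)$ of
\begin{align*}
(\Phi z)(s)=e^{Ms}a+\int_0^s e^{M(s-\tau)}
\big(F(\tau,z(\tau))-Mz(\tau)\big)\,d\tau.
\end{align*}
By Picard's estimate, $\Phi^k$ has Lipschitz constant at most $(\kappa S)^k/k!$
for some $\kappa$. Hence the fixed point exists, is unique, and is the uniform
limit of $\Phi^k0$. These iterates are nonnegative, because $z\geq0$ implies
$\Phi z\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $z\geq0$ we have $|\psi-z|\leq|\psi|+z$, so Assumption~\ref{ass} gives
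$f(z)\geq(A-HC)^\top z$. Lemma~\ref{lem}, in the time $s=-t$, proves the claims
about $q$.

Put $r=\theta-H^\top|\psi-q|$, so that $-\dot q=A^\top q+C^\top r$. Along any
trajectory,
\begin{align*}
\tfrac{d}{dt}(q^\top x)=q^\top(Bu+w)-r^\top(y-v).
\end{align*}
Subtract this from $\psi^\top w+\theta^\top v$ and integrate. As $q(0)=0$,
\begin{align}\label{identity}
J(w,v)+q(-T)^\top x(-T)
=K+\int_{-T}^0\big[(\psi-q)^\top w+|\psi-q|^\top Hv\big]\,dt,
\end{align}
where $K=\int_{-T}^0(r^\top y-q^\top Bu)\,dt$ is the same for all trajectories.
The bracket is nonnegative if $|w|\leq Hv$. It is zero if $w=Lv$,
since~\eqref{gain} gives $(\psi-q)^\top L=-|\psi-q|^\top H$.

By~\eqref{obs}, $\bar x$ is the state of the trajectory generated by $w=Lv$ from
$\chi$, and by~\eqref{c} this trajectory has cost $c(-T)$. For it,
\eqref{identity} reads $c(-T)+q(-T)^\top\chi=K$. For a trajectory from $x_0$,
\eqref{identity} therefore says that $J(w,v)-V$ is the integral of the bracket.
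This proves (i) and (ii), and together they give (iii).
\end{proof}

\begin{rem}
The identity gives two further facts. First, $V=K-q(-T)^\top x_0$ depends on
neither $\chi$ nor the choice of $L$. Second, every admissible trajectory from
$x_0$ of cost $V$ satisfies $w=L'v$ for some gain $L'$ as in~\eqref{gain}.
Indeed, the bracket is then a vanishing sum of $n$ nonnegative terms. Hence
$w_i=-d_i(Hv)_i$ with $d_i=\sign(\psi_i-q_i)$ wherever $\psi_i\neq q_i$.
Elsewhere take $d_i=-w_i/(Hv)_i\in[-1,1]$, with $0/0=0$, and set
$L'=-\diag(d)H$.
\end{rem}

\begin{rem}
The error $e=x^*-\bar x$ obeys $\dot e=(A-LC)e$, and $A-LC\geq A-HC$. If
$\chi\leq x_0$, Lemma~\ref{lem} gives $e\geq0$, as noted in \cite[Rem.~3]{G}.
\end{rem}

\subsection{Infinite Horizon}\label{sec:infinite}
Write $q_T$ for the solution of~\eqref{ode} on $[-T,0]$. The next statement
concerns only the costate and the gain, so admissibility plays no part in it.

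\begin{thm}\label{thm:infinite}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}[(i)]
\item The limit $q_\infty=\lim_{T\to\infty}q_T(-T)$ exists in $\mathbb R^n_+$.
\item The equation $f(z)=0$ has a nonnegative solution.
\item The equation $f(z)=0$ has a least nonnegative solution.
\end{enumerate}
When they hold, $q_\infty$ is the least nonnegative solution. If, moreover, one
fixed value in $[-1,1]$ is used for $\sign(0)$ in~\eqref{gain}, then for all
large $T$ the gain at time $-T$ equals a constant matrix
\begin{align*}
L_\infty\in-\diag\big(\sign(\psi-q_\infty)\big)H.
\end{align*}
\end{thm}

\begin{proof}
We have $q_T(-T)=p(T)$, where $\dot p=f(p)$, $p(0)=0$ and $p\geq0$. If $p_1$ and
$p_2$ are two solutions of $\dot p=f(p)$, their difference $z=p_2-p_1$ solves
$\dot z=f(p_1+z)-f(p_1)$. By the triangle inequality, the right-hand side is at
least $(A-HC)^\top z$ for $z\geq0$. So, by Lemma~\ref{lem},
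$p_1(0)\leq p_2(0)$ implies $p_1\leq p_2$. Comparing $p$ with $p(\cdot+h)$,
$h>0$, shows that $p$ is nondecreasing. Comparing it with a constant solution
shows that $p\leq\hat q$ whenever $\hat q\geq0$ and $f(\hat q)=0$. Thus (ii)
implies (i). If (i) holds, then
\begin{align*}
f(q_\infty)=\lim_{s\to\infty}\int_s^{s+1}f(p(\tau))\,d\tau
=\lim_{s\to\infty}\big(p(s+1)-p(s)\big)=0,
\end{align*}
and $q_\infty\leq\hat q$ for every $\hat q$ as above. This gives (iii), which
contains (ii).

Finally, $\psi_i-p_i(T)$ is monotone in $T$, so its sign is eventually constant.
That constant belongs to $\sign(\psi_i-q_{\infty,i})$, by convergence if
$\psi_i\neq q_{\infty,i}$ and trivially otherwise.
\end{proof}

\section{Example: An Inadmissible Feedback}\label{sec:example}
Consider the scalar problem with
\begin{align*}
A=C=H=1,\quad B=0,\quad \psi=-1,\quad\theta=1,\quad T=1,\quad x_0=\chi=1,
\end{align*}
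and the output $y\equiv2$. All hypotheses of \cite[Thm.~1]{G} hold. Since
$f(0)=0$, we get $q\equiv0$, and the only gain is $L\equiv1$. Then
$\theta+\psi L=0$, so $c\equiv0$ and $V=0$.

The optimal cost is nevertheless $1$. Every trajectory from $x_0$ has $v=2-x$
and $w=\dot x-x$, so
\begin{align*}
J(w,v)=\int_{-1}^0(2-\dot x)\,dt=3-x(0).
\end{align*}
The constraint $v\geq0$ forces $x(0)\leq2$, and hence $J\geq1$. Equality holds
for $x(t)=\max\{1,2+2t\}$. This trajectory is admissible, since $x=v=1$ and
$w=-1$ for $t<-\frac12$, while $0\leq w=v=-2t\leq1\leq x$ for $t>-\frac12$.

The feedback $w=Lv$ instead generates $x^*(t)=3+2t$. Its cost is $0$, in
agreement with Theorem~\ref{thm:finite}(ii), but $v^*(t)=-1-2t$ is negative for
$t>-\frac12$. Thus both the value and the minimizer asserted in
\cite[Thm.~1]{G} are incorrect for these data. The proof there minimizes over
$|w|\leq H(y-Cx)$ without checking that the resulting trajectory keeps
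$0\leq y-Cx\leq Cx$.

Admissibility depends on the measurements as well as on the matrices. For the
same system and $y(t)=2e^{2(t+1)}$, the feedback generates the admissible
trajectory $x^*=w^*=v^*=e^{2(t+1)}$, which is therefore optimal.

\section{Conclusions}
The finite-horizon solution of~\cite{G} follows from the
identity~\eqref{identity}, applied once to the observer and once to an arbitrary
trajectory. Positivity of the system is needed only for the sign and the
limiting behavior of the costate. The argument also fixes the scope of the
result: the cost formula is a lower bound for all data, and the feedback attains
it as a solution of Problem~\ref{prob} exactly when its trajectory is
admissible. For the remaining data one expects multipliers for the state
constraints in~\eqref{adm} to enter the costate equation. We have not solved the
problem in that case.

\end{document}
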